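# The Exact Exchange Rate Between Redundancy and Communication in Distributed Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddadpour et al. (2019) proposed storing each training sample on several workers in order to communicate less often. We determine how many rounds this can save. Suppose each of $p$ workers stores a fraction $\gamma=q/p$ of the data, the losses are $L$-smooth, and the initial gap is $\Delta$. With the best placement and the best randomized first-order algorithm, reaching gradient norm $\varepsilon$ takes

$$\Theta\Big(1+\frac{1-\gamma}{\log(2q)}\cdot\frac{L\Delta}{\varepsilon^2}\Big)$$

rounds, for every $1\le q\le p-1$. The lower bound allows any number of local steps and messages of any length. Expander and Hadamard-code placements attain it, while the usual cyclic placement does not. The same arguments show that averaged Hessian similarity $\delta$, which saves a polynomial factor in $L/\delta$ on convex problems, saves exactly a factor $\Theta(\log(2L/\delta))$ on non-convex problems with many workers.

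## 1. Introduction

Consider $p$ workers who seek a stationary point of

$$F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d. \tag{1}$$

Synchronization is expensive, so the workers would like to take many local steps between rounds. A worker sees only part of the data, however, and its local steps drift away from those of $F$.

RI-SGD (Haddadpour et al., 2019) counters this drift by giving each worker $q$ of the $p$ data chunks. Its guarantee contains a residual proportional to $p^2(1-\gamma)\beta$, where $\beta$ bounds inner products of partial gradients. The linear speedup over $T$ iterations is derived for $\gamma=1-p^{-2.5}T^{-1/2}$, which is essentially full replication. That analysis leaves the motivating question open: *how many rounds does a given amount of redundancy save, and how should the data be placed?*

We answer this question up to numerical constants.

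- **A limit for all placements and algorithms.** Replicating the data $q$ times saves at most a factor $O(\log(2q)/(1-\gamma))$.
- **Matching schemes.** An expander placement saves a factor $\Omega(\log(2q))$, however small $\gamma$ is. For $\gamma$ near one, a Hadamard-code placement saves the product of $\log(2q)$ and $1/(1-\gamma)$. Neither scheme assumes any relation among the losses.
- **The round complexity under averaged similarity.** Our bounds also explain why non-convex guarantees for local methods assume uniform Hessian similarity or weak convexity, although averaged similarity suffices in the convex case.

Section 3 gives the model and the algorithms, and Section 4 states the results. The proofs are in the appendices.

## 2. Related Work

**Redundancy.** In coded MapReduce, the optimal communication load under $q$-fold redundancy is $(1-\gamma)/q$ (Li et al., 2018). Our formula is a counterpart for optimization rounds, with $\log(2q)$ in place of $q$. Gradient coding uses cyclic, repetition and expander placements against stragglers (Tandon et al., 2017; Raviv et al., 2018), but still spends one round per gradient. Lee et al. (2017) use extra randomly sampled data to save rounds on strongly convex problems, and prove a lower bound for a restricted class of methods.

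**Local updates under similarity.** Our first algorithm uses the known corrected local step of Karimireddy et al. (2020) and Mitra et al. (2021). Only its analysis is new. Jiang et al. (2024) and Tovmasyan et al. (2026) obtain round bounds linear in the averaged similarity for convex objectives, but require uniform similarity for non-convex ones. Luo et al. (2025) allow averaged similarity at the price of a weak-convexity term.

Our second algorithm uses recursive gradient estimates (Fang et al., 2018), arranged in a binary tree as in Arora et al. (2023). It also uses pairwise independent sampling in the manner of Goldreich and Levin (1989).

**Lower bounds.** Arjevani and Shamir (2015) and Patel et al. (2022) alternate the links of a chain between workers with disjoint data. With overlapping data, this stops a worker only once in about $q$ links. Our construction stops every worker within $O(\log(2q))$ links. We borrow the two-sided link, the random rotation and the clipping of queries from Carmon et al. (2020), and the oracle model from Woodworth et al. (2018).

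## 3. Model and Algorithms

### 3.1. Model

**Assumption 1.** Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $F(\mathbf 0)-\inf F\le\Delta$.

A *placement with budget* $\gamma$ consists of sets $S_1,\dots,S_p$ that cover $[n]$ and satisfy $|S_j|\le\gamma n$. The placement is fixed first, and the losses are then worst-case.

**Definition 1.** An *$(R,K)$-algorithm* runs for $R$ rounds. In each round, worker $j$ makes at most $K$ queries $(i,\mathbf x)$ with $i\in S_j$ and receives $f_i(\mathbf x)$ and $\nabla f_i(\mathbf x)$. A query may be any measurable function of a shared random seed, all workers' answers from earlier rounds, and the worker's own earlier answers. The output $\hat{\mathbf x}$ may depend on the seed and all answers.

The algorithm *succeeds* if $\Pr[\|\nabla F(\hat{\mathbf x})\|\le\varepsilon]\ge1/2$ on every instance, in every dimension. We write $R^*(q)$ for the least $R$ such that some $(R,K)$-algorithm succeeds on some placement with budget $q/p$. Here $K$ may be any finite number that does not depend on $d$.

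This model contains local SGD, RI-SGD, gradient coding and their variance-reduced versions.

### 3.2. Expander Placement

The first algorithm applies to any $L$-smooth local objectives $F_1,\dots,F_p$ with average $F$ that satisfy the following condition.

**Definition 2 (Averaged similarity).** The $F_j$ are *$\delta$-similar on average* if, for all $\mathbf x,\mathbf x'$,

$$\frac1p\sum_{j=1}^p\|\nabla(F_j-F)(\mathbf x)-\nabla(F_j-F)(\mathbf x')\|^2\le\delta^2\|\mathbf x-\mathbf x'\|^2 .$$

Redundancy can enforce this condition. By Theorem 1.1 of Marcus et al. (2015), for $q\ge3$ some average $W$ of $q$ permutation matrices of order $p$ satisfies $\|W-\frac1p\mathbf 1\mathbf 1^\top\|\le2\sqrt{q-1}/q\le 2/\sqrt q$. For $q\le2$, the matrix $W=I$ satisfies the last bound.

Split the data into $p$ equal chunks with mean losses $f_{\mathcal D_1},\dots,f_{\mathcal D_p}$. Worker $j$ stores the at most $q$ chunks $k$ with $W_{jk}>0$ and uses $F_j=\sum_kW_{jk}f_{\mathcal D_k}$. These functions are $L$-smooth and average to $F$. Applying the bound on $W$ to the vectors $\nabla f_{\mathcal D_k}(\mathbf x)-\nabla f_{\mathcal D_k}(\mathbf x')$ gives Definition 2 with

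$$\delta=2L/\sqrt q. \tag{2}$$

**Algorithm 1.** Start from $\mathbf x=\mathbf 0$ and repeat the following two-round phase.

1. Compute $\nabla F(\mathbf x)$.
2. Each worker sets $\mathbf x_j^{(0)}=\mathbf x$ and, for $0\le t<\tau$, computes
$$\mathbf x_j^{(t+1)}=\mathbf x_j^{(t)}-\tfrac1L\big[\nabla F_j(\mathbf x_j^{(t)})-\nabla F_j(\mathbf x)+\nabla F(\mathbf x)\big].$$
Put $\bar{\mathbf x}^{(t)}=\frac1p\sum_j\mathbf x_j^{(t)}$ and replace $\mathbf x$ by $\bar{\mathbf x}^{(\tau)}$.

In one last round, evaluate $\nabla F$ at all averaged iterates and return the one with the smallest gradient.

### 3.3. Hadamard Placement

Let $\alpha=1-\gamma\le1/4$, $p\ge4$ and $\alpha n\ge p$. Put $m=\lfloor\log_2p\rfloor-1$. Choose disjoint blocks $B_\omega\subset[n]$, indexed by $\omega\in\mathbb F_2^{m+1}$, each of size $\lceil\alpha n/2^m\rceil$. Together they contain at most $2\alpha n+p\le3\alpha n$ samples. Call the other samples *common*.

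Assign one worker to each of the $2^{m+1}\le p$ affine maps $A:\mathbb F_2^m\to\mathbb F_2$. This worker stores the common samples and the blocks indexed by the affine hyperplane

$$\mathcal H_A=\{(u,A(u)):u\in\mathbb F_2^m\}.$$

It omits at least $\alpha n$ samples, and every block is stored somewhere. Any remaining workers are idle.

Write $F=h+G$, where

$$h=\frac1n\sum_{i\text{ common}}f_i,\qquad \psi_\omega=\frac{2^{m+1}}n\sum_{i\in B_\omega}f_i,\qquad G=\frac1{2^{m+1}}\sum_\omega\psi_\omega .$$

Then $h$ is $L$-smooth, and each $\psi_\omega$ is $\ell$-smooth with $\ell=3\alpha L$.

Set $r=\varepsilon/(8\ell)$ and $J=\lceil L/\ell\rceil$. The routine $\mathrm{Step}(\mathbf x,\mathbf v)$ starts at $\mathbf x$ and takes $J$ normalized gradient descent steps of length $r/J$ on $h+\langle\mathbf v,\cdot\rangle$. It stops early if, before a step, $\|\nabla h+\mathbf v\|\le\varepsilon/2$ at the current point. It returns its last point.

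**Algorithm 2.** Start from $\mathbf x=\mathbf 0$ and repeat the following three-round phase.

1. Set $\mathbf x^{(0)}=\mathbf x$ and compute $\mathbf v^{(0)}=\nabla G(\mathbf x)$.
2. Draw $A$ uniformly. Its worker computes $\mathbf x^{(t+1)}=\mathrm{Step}(\mathbf x^{(t)},\mathbf v^{(t)})$ for $0\le t<\tau$. For $t\ge1$ it obtains $\mathbf v^{(t)}$ as follows. Let $2^s$ be the largest power of two dividing $t$, and put $t'=t-2^s$ and $k=3s+7$. Draw independent uniform *seeds* $\omega_0,\dots,\omega_k\in\mathcal H_A$. For $c\in\mathbb F_2^k$ let $\omega(c)=\omega_0+\sum_{l=1}^kc_l(\omega_l-\omega_0)\in\mathcal H_A$, and set
$$\mathbf v^{(t)}=\mathbf v^{(t')}+2^{-k}\sum_{c}\big[\nabla\psi_{\omega(c)}(\mathbf x^{(t)})-\nabla\psi_{\omega(c)}(\mathbf x^{(t')})\big]. \tag{3}$$
3. Evaluate $F$ and $\nabla F$ at $\mathbf x^{(0)},\dots,\mathbf x^{(\tau)}$. Replace $\mathbf x$ by $\mathbf x^{(\tau)}$ if this lowers $F$.

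Return the evaluated point with the smallest gradient.

Each step uses $O(1)$ seeds on average, and $m-1$ seeds from a random worker look almost like seeds drawn from all blocks. One worker can therefore imitate access to all the data for $\Theta(\log p)$ long steps.

## 4. Main Results

Assumptions 1 and 2 hold throughout, and all implied constants are numerical.

**Theorem 4.1 (The trade-off).** *Let $n\ge p^2$ be a multiple of $p$, let $q\in\{1,\dots,p-1\}$, and let $\gamma=q/p$. For all $L,\Delta,\varepsilon>0$,*

$$1+R^*(q)=\Theta\Big(1+\frac{1-\gamma}{\log(2q)}\cdot\frac{L\Delta}{\varepsilon^2}\Big).$$

This follows from the next three theorems. An *$(N,\alpha)$-cover* of a placement is a family $E_1,\dots,E_N\subset[n]$ with $|E_j|\le(1-\alpha)n$ such that each worker's data lie inside one member of the family.

**Theorem 4.2 (Lower bound).** *There is a constant $c>0$ with the following property. Suppose a placement has an $(N,\alpha)$-cover and*

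$$R+1\le\frac{c\,\alpha}{\log(2N)}\cdot\frac{L\Delta}{\varepsilon^2}.$$

*Then for every $K$ and every $(R,K)$-algorithm, there is an instance on which $\|\nabla F(\hat{\mathbf x})\|>\varepsilon$ with probability at least $3/4$. Its dimension is polynomial in $N$, $R+1$ and $\log(2pK)$.*

**Theorem 4.3.** *Let $F_1,\dots,F_p$ be $L$-smooth and $\delta$-similar on average. With $\tau=\max\{1,\lfloor\log_8(L^2/(100\delta^2))\rfloor\}$, Algorithm 1 finds a point with $\|\nabla F\|\le\varepsilon$ within $3+24L\Delta/(\tau\varepsilon^2)$ rounds.*

**Theorem 4.4.** *In the setting of Section 3.3, with $\tau=1+\lfloor(m-1)/11\rfloor$, Algorithm 2 succeeds within $12\big(1+192(1-\gamma)L\Delta/(\tau\varepsilon^2)\big)$ rounds.*

**Remark 1 (The placement matters).** Let $\gamma\le1/2$. In the cyclic placement, each worker misses an arc of $p-q$ chunks. Take the arcs of length $\lceil(p-q)/2\rceil$ that start at multiples of this length in $\{0,\dots,p-1\}$. There are at most four, and every worker misses one entirely. Their complements form a $(4,1/4)$-cover. Hence the cyclic placement saves only a constant factor, even when each worker holds half the data.

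**Remark 2 (Seeded placements).** The hard distribution in Theorem 4.2 depends on the placement only through the cover. If the algorithm secretly draws its placement from a list of $2^b$ candidates, we can combine their covers. The lower bound of Theorem 4.1 then holds with $b+\log(2q)$ in place of $\log(2q)$.

The last theorem concerns the usual federated setting, in which worker $j$ can query only its own objective $F_j$.

**Theorem 4.5 (Averaged similarity).** *Let $0<\delta\le L$ and $p\ge\max\{4,L^2/\delta^2\}$. Over $L$-smooth local objectives that are $\delta$-similar on average, the optimal number of rounds $R$ satisfies*

$$1+R=\Theta\Big(1+\frac{L\Delta}{\varepsilon^2\log(2L/\delta)}\Big).$$

**Remark 3.** In particular, averaged similarity cannot replace uniform similarity in the known $O(1+\delta\Delta/\varepsilon^2)$ round bounds. No algorithm can gain any fixed power of $L/\delta$.

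## 5. Conclusion

For smooth non-convex problems, $q$-fold replication is worth a factor $\Theta(\log(2q)/(1-\gamma))$ in rounds. This is a worst-case statement about first-order oracles in high dimension. We have not optimized the constants or the local work of the algorithms. Our results do not determine the optimal rate for a fully random shuffle drawn independently of the losses, or for losses with Lipschitz Hessians.

## A. Notation

Table 1. Symbols used in the lower bound.

| Symbol | Meaning |
|---|---|
| $E_1,\dots,E_N$ | The cover |
| $H$, $T$ | Levels per stage, total number of levels |
| $s_t$, $y_{t,j}$ | Main and auxiliary variables of level $t$ |
| $a_t$ | Scale of the auxiliary variables of level $t$ |
| $w_{t,j}$, $M_t$ | Mark of index $j$, total mass of marks |
| $g_t$, $P_j$ | Link into level $t$, penalty for index $j$ |

## B. Detailed Comparison with Related Schemes

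Table 2 omits additive constants and allows unlimited local work. In it, $\delta_{\max}$ is the uniform similarity constant and $\mu$ is the weak-convexity constant.

Table 2. Guarantees for non-convex objectives.

| Result | Rounds | Setting |
|---|---|---|
| Parallel gradient descent | $O(L\Delta/\varepsilon^2)$ | Any placement |
| Haddadpour et al. (2019) | Bound has a residual $\propto p^2(1-\gamma)\beta$ | Bounded gradient inner products |
| Patel et al. (2022) | $\Omega(L\Delta/\varepsilon^2)$ | Disjoint data, zero-respecting methods |
| **Theorem 4.1** | $\Theta\big((1-\gamma)L\Delta/(\varepsilon^2\log 2q)\big)$ | Best placement, all randomized methods |
| Jiang et al. (2024); Tovmasyan et al. (2026) | $O(\delta_{\max}\Delta/\varepsilon^2)$ | Uniform similarity |
| Luo et al. (2025) | $O((\sqrt{L\delta}+\mu)\Delta/\varepsilon^2)$ | Averaged similarity, weak convexity |
| **Theorem 4.5** | $\Theta\big(L\Delta/(\varepsilon^2\log(2L/\delta))\big)$ | Averaged similarity alone |

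A worker that averages $\gamma n$ losses has $\delta_{\max}\le2(1-\gamma)L$. The factor $1-\gamma$ in the upper bound therefore follows from earlier work. That argument saves only a constant factor when $\gamma\le1/2$.

## C. Proof of Theorem 4.2

The idea is to give every loss the same chain, and to let the losses differ only in penalties. At each level, a worker whose data lie in $E_j$ sees the forward direction mixed with a small private direction, which it cannot remove. The chain doubles this contamination from one level to the next. It starts at order $N^{-1/2}$, so after $O(\log(2N))$ levels it is large enough to block the chain. The full objective penalizes every private direction, so a blocked point is never stationary for it.

### The construction

Put $\theta=1/256$. Fix bounded $C^\infty$ functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $\varphi$ takes values in $[0,1]$, with $\varphi(v)=0$ for $|v|\le1/8$ and $\varphi(v)=1$ for $|v|\ge1/4$.
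- $|\chi|\le5$, with $\chi(v)=v$ for $|v|\le4$.
- $\Gamma$ takes values in $[0,1]$, with $\Gamma=1$ on $(-\infty,\theta/2]$ and $\Gamma=0$ on $[\theta,\infty)$.
- $\Psi$ is nondecreasing, with $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$.
- $\Phi\ge0$ is nondecreasing, with $\Phi'=1$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$.

Let $H=1+\lceil\log_4N\rceil$, $T=(R+1)H$ and $D=(N+1)T$. A point $\mathbf z\in\mathbb R^D$ has *levels* $t=1,\dots,T$, and level $t$ has coordinates $s_t,y_{t,1},\dots,y_{t,N}$.

*Stage* $k$ consists of the levels $(k-1)H<t\le kH$. On these levels set $a_t=2^{t-kH-4}$. Thus $a_t$ doubles along a stage, $a_t^2=\theta$ at its last level, and $Na_t^2\le\theta$ at its first level.

Define the marks and their mass by

$$w_{t,j}=\varphi(y_{t,j}/a_t),\qquad M_t=a_t^2\sum_{j=1}^Nw_{t,j}.$$

Put $\tilde w_{t,j}=1$ if $t$ is the first level of a stage, and $\tilde w_{t,j}=w_{t-1,j}$ otherwise. Each level has two scores:

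$$\lambda_t^{\rm in}=s_t+a_t^2\sum_j\tilde w_{t,j}\,\chi(y_{t,j}/a_t),\qquad 
\lambda_t^{\rm out}=s_t+a_t^2\sum_jw_{t,j}\,\chi(y_{t,j}/a_t).$$

Set $M_0=0$ and $\lambda_0^{\rm out}=1$. If $M_t\le\theta$, then $a_{t+1}^2\sum_j\tilde w_{t+1,j}\le4\theta$. Since $|\chi|\le5$ and $20\theta<1/8$, we have, whenever the variables exist,

$$M_t\le\theta\quad\Longrightarrow\quad|\lambda_t^{\rm out}-s_t|\le\tfrac18\ \text{ and }\ |\lambda_{t+1}^{\rm in}-s_{t+1}|\le\tfrac18. \tag{4}$$

The common chain is $g=\sum_{t=1}^Tg_t$, where

$$g_t=\Gamma(M_{t-1})\Big[\Psi(-\lambda_{t-1}^{\rm out})\Phi(-\lambda_t^{\rm in})-\Psi(\lambda_{t-1}^{\rm out})\Phi(\lambda_t^{\rm in})\Big].$$

**Lemma C.1.** *There is a numerical constant $C_1\ge1$ that bounds $|g_t|$, $\|\nabla g_t\|$ and $\|\nabla^2g_t\|$ everywhere, for all $t$ and $N$.*

Let $Q_a$ be the even function with $Q_a(0)=0$ and $Q_a'(y)=\min\{(y-a/16)_+,1\}$ for $y\ge0$. Put $P_j=\sum_tQ_{a_t}(y_{t,j})$ and $\kappa=1100\,C_1$. The unscaled losses are

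$$\bar f_i=g+\kappa\sum_{j=1}^Nc_{ij}P_j,\qquad c_{ij}=\frac{\mathbf 1[i\notin E_j]}{1-|E_j|/n}\in[0,1/\alpha]. \tag{5}$$

Their average is $\bar F=g+\kappa\sum_jP_j$.

**Lemma C.2.** *If $|s_T|\le1/2$, then $\|\nabla\bar F(\mathbf z)+\mathbf z/4\|>1/2$.*

For a stage $k$ and an index $j$, let $\mathcal B_{k,j}$ be the orthonormal family consisting of

- the vectors $(\mathbf e_{y_{t,j}}-a_t\mathbf e_{s_t})/\sqrt{1+a_t^2}$ for $t$ in stage $k$, and
- all coordinate vectors of later stages.

Let $\Pi_{k,j}$ be the orthogonal projection onto $\mathcal B_{k,j}^\perp$. With $\sigma=a_1/32$, define the open set

$$Z_{k,j}=\{\mathbf z:|\langle\mathbf b,\mathbf z\rangle|<\sigma\text{ for all }\mathbf b\in\mathcal B_{k,j}\}.$$

**Lemma C.3.** *If $i\in E_j$ and $\mathbf z\in Z_{k,j}$, then $\bar f_i(\mathbf z)=\bar f_i(\Pi_{k,j}\mathbf z)$.*

### Rotation

Links of equal parity involve disjoint variables. So Lemma C.1 shows that $g$ is $2C_1$-smooth and $\|\nabla g\|\le2C_1\sqrt T$. Consequently $\bar f_i$ is $(2\kappa/\alpha)$-smooth, $\|\nabla\bar f_i\|\le2\kappa\sqrt D/\alpha$, and $\|\nabla\bar F\|\le2\kappa\sqrt D$.

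Fix a smooth function $\varsigma$ with $\varsigma(v)=v$ on $[0,1]$, $0\le\varsigma'\le1$, and $\varsigma'=0$ on $[2,\infty)$. Put $\rho=16\kappa\sqrt D$ and $\pi(\mathbf x)=\rho\,\varsigma(\|\mathbf x\|/\rho)\,\mathbf x/\|\mathbf x\|$, with $\pi(\mathbf 0)=\mathbf 0$. The map $\pi$ is the identity on the ball of radius $\rho$, and $\|\pi\|\le2\rho$. Its Jacobian has norm at most one and is $(C_2/\rho)$-Lipschitz for a numerical constant $C_2$.

For $U\in\mathbb R^{d\times D}$ with orthonormal columns, define

$$\hat f_i(\mathbf x)=\bar f_i(U^\top\pi(\mathbf x))+\|\mathbf x\|^2/8,$$

and let $\hat F$ be their average. By the chain rule, $\hat f_i$ is $(L_0/\alpha)$-smooth with $L_0=2\kappa+C_2+1$. The penalties are nonnegative and vanish at the origin, so $\hat F(\mathbf 0)-\inf\hat F\le2C_1T$. Moreover,

$$|\langle U\mathbf e_{s_T},\pi(\mathbf x)\rangle|\le\tfrac12\quad\Longrightarrow\quad\|\nabla\hat F(\mathbf x)\|>\tfrac12. \tag{6}$$

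Indeed, if $\|\mathbf x\|\le\rho$, then $U^\top\nabla\hat F(\mathbf x)=\nabla\bar F(\mathbf z)+\mathbf z/4$ with $\mathbf z=U^\top\mathbf x$, and Lemma C.2 applies. Otherwise $\|\nabla\hat F(\mathbf x)\|\ge\rho/4-2\kappa\sqrt D>1/2$.

### One stage per round

Draw $U$ uniformly and independently of the algorithm's seed. Assign to each worker an index $j$ such that its data lie in $E_j$. Consider a *truncated run* of the algorithm, in which that worker's queries in round $k$ are answered using

$$\mathbf x\mapsto\bar f_i(\Pi_{k,j}U^\top\pi(\mathbf x))+\|\mathbf x\|^2/8 .$$

These answers depend on $U$ only through $U\Pi_{k,j}$. For $k'<k$ and every $j'$, the range of $\Pi_{k',j'}$ lies in the range of $\Pi_{k,j}$. Hence each query $\mathbf x$ of this worker in round $k$ is a function of the seed and $U\Pi_{k,j}$.

Condition on the seed and on $U\Pi_{k,j}$. For $\mathbf b\in\mathcal B_{k,j}$, the vector $U\mathbf b$ is then uniform on the unit sphere of a subspace of dimension at least $d-D$. A uniform unit vector $\mathbf u$ in dimension $d'$ satisfies $\Pr[|\langle\mathbf u,\mathbf v\rangle|\ge\xi]\le2e^{-d'\xi^2/2}$ whenever $\|\mathbf v\|\le1$. Therefore

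$$\Pr\big[|\langle U\mathbf b,\pi(\mathbf x)\rangle|\ge\sigma\big]\le2\exp\Big(-\frac{(d-D)\sigma^2}{8\rho^2}\Big). \tag{7}$$

The output of the truncated run depends only on the seed and the columns of $U$ in stages $1,\dots,R$. Level $T$ lies in stage $R+1$, so (7) also holds for the output with $\mathbf b=\mathbf e_{s_T}$.

There are at most $(pKR+1)D$ such events, and $\rho^2/\sigma^2=O(N^2T)$. For a suitable $d=O(N^2T\log(2pKNT))$, none of them occurs with probability at least $3/4$.

In that case every query of the truncated run has $U^\top\pi(\mathbf x)\in Z_{k,j}$. By Lemma C.3, the truncated and true losses agree in a neighborhood of the query. By induction over the queries, the true run equals the truncated run, and (6) gives $\|\nabla\hat F(\hat{\mathbf x})\|>1/2$. Averaging over $U$ yields a fixed $U$ for which this happens with probability at least $3/4$.

### Final step

Put $\zeta=2L_0\varepsilon/(\alpha L)$ and

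$$f_i(\mathbf x)=\frac{\alpha L\zeta^2}{L_0}\,\hat f_i(\mathbf x/\zeta). \tag{8}$$

An algorithm for the $f_i$ is, after rescaling, an algorithm for the $\hat f_i$. Each $f_i$ is $L$-smooth, and $\nabla F(\mathbf x)=2\varepsilon\nabla\hat F(\mathbf x/\zeta)$. Finally,

$$F(\mathbf 0)-\inf F\le\frac{8C_1L_0\varepsilon^2H(R+1)}{\alpha L}.$$

Since $H=O(\log(2N))$, this is at most $\Delta$ when $c$ is small enough. ∎

## D. Proof of Lemmas

### D.1. Proof of Lemma C.1

Where $M_{t-1}\ge\theta$, the function $\Gamma$ vanishes together with its derivatives, and so does $g_t$. Suppose $M_{t-1}<\theta$. The link is a fixed function of $(M_{t-1},\lambda_{t-1}^{\rm out},\lambda_t^{\rm in})$ that is bounded along with its first two derivatives. It suffices to bound the gradients and Hessians of these three arguments by numerical constants.

Apart from the linear terms $s_{t-1}$ and $s_t$, each nonconstant argument is a sum over $j$ of terms of one of the forms

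$$a^2\varphi(y/a),\qquad a^2(\varphi\chi)(y/a),\qquad 4a^2\varphi(y/a)\chi\big(y'/(2a)\big),\qquad a_1^2\chi(y'/a_1).$$

Here $a=a_{t-1}$, $y=y_{t-1,j}$ and $y'=y_{t,j}$. The last form occurs when $t$ begins a stage. Each term has a bounded Hessian, and different $j$ involve disjoint variables. The Hessian of each sum is therefore block diagonal, with norm $O(1)$.

Since $\varphi\ge0$ and $\varphi''$ is bounded, we have $(\varphi')^2\le2\|\varphi''\|_\infty\varphi$. Also $\varphi^2\le\varphi$. Hence a term of one of the first three forms has squared gradient norm $O(a^2w_{t-1,j})$, and these sum to $O(M_{t-1})=O(1)$. For the last form the sum is $O(Na_1^2)=O(1)$. □

### D.2. Proof of Lemma C.2

Suppose that $|s_T|\le1/2$ and $\|\nabla\bar F(\mathbf z)+\mathbf z/4\|\le1/2$.

We first show that every $M_t$ is small. Only $g_t$ and $g_{t+1}$ involve level $t$, and $Q'_{a_t}(y)$ never has the opposite sign to $y$. Looking at the coordinates $y_{t,1},\dots,y_{t,N}$ therefore gives

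$$\kappa\Big(\sum_jQ'_{a_t}(y_{t,j})^2\Big)^{1/2}\le2C_1+\tfrac12\le3C_1 .$$

It follows that

$$M_t\overset{①}{\le}256\sum_jQ'_{a_t}(y_{t,j})^2\overset{②}{\le}\frac{256\cdot9}{1100^2}<\frac\theta2,$$

where ① holds because $w_{t,j}>0$ forces $|y_{t,j}|>a_t/8$ and thus $|Q'_{a_t}(y_{t,j})|\ge a_t/16$, and ② uses the choice of $\kappa$. So $\Gamma(M_t)=1$, and (4) applies, at every level.

In particular $|\lambda_T^{\rm out}|<1$. Let $t\ge1$ be the first level with $|\lambda_t^{\rm out}|<1$. Then $|\lambda_{t-1}^{\rm out}|\ge1$, and (4) gives $|s_t|\le9/8$ and $|\lambda_t^{\rm in}|\le5/4$. Hence

$$\partial_{s_t}g_t=-\Psi(-\lambda_{t-1}^{\rm out})\Phi'(-\lambda_t^{\rm in})-\Psi(\lambda_{t-1}^{\rm out})\Phi'(\lambda_t^{\rm in})=-1 .$$

If $t<T$, we also have

$$\partial_{s_t}g_{t+1}=-\Psi'(-\lambda_t^{\rm out})\Phi(-\lambda_{t+1}^{\rm in})-\Psi'(\lambda_t^{\rm out})\Phi(\lambda_{t+1}^{\rm in})\le0 .$$

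No other term of $\bar F$ involves $s_t$. Thus $\partial_{s_t}\bar F+s_t/4\le-1+9/32<-1/2$, a contradiction. □

### D.3. Proof of Lemma C.3

The set $Z_{k,j}$ is convex and contains $\Pi_{k,j}\mathbf z$. It therefore suffices to show that $\partial_{\mathbf b}\bar f_i(\mathbf z)=0$ for all $\mathbf z\in Z_{k,j}$ and $\mathbf b\in\mathcal B_{k,j}$. On $Z_{k,j}$ we have

$$|y_{t,j}/a_t-s_t|\le1/16\qquad\text{for all }t\text{ in stage }k. \tag{9}$$

*Penalties.* A vector $\mathbf b$ from stage $k$ moves only $s_t$ and $y_{t,j}$. Among the penalties it can affect only $P_j$, and $c_{ij}=0$. In later stages $|y_{t,j'}|<a_t/16$ for every $j'$, so their penalty terms vanish near $\mathbf z$.

*Closed levels.* Put $\Xi_t^\pm=\Gamma(M_t)\Psi(\pm\lambda_t^{\rm out})$, so that

$$g_{t+1}=\Xi_t^-\Phi(-\lambda_{t+1}^{\rm in})-\Xi_t^+\Phi(\lambda_{t+1}^{\rm in}).$$

Call $t$ *closed* if both $\Xi_t^\pm$ vanish at $\mathbf z$, and *open* otherwise. The functions $\Xi_t^\pm$ are smooth and nonnegative, so their gradients vanish at their zeros. Thus $\nabla g_{t+1}(\mathbf z)=0$ when $t$ is closed.

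If $t\ge1$ is open, then $M_t<\theta$ and $|\lambda_t^{\rm out}|>1/2$, so $|s_t|>3/8$ by (4). This has three consequences.

1. Every level after stage $k$ is closed, because there $|s_t|<\sigma$.
2. If $t$ is open and lies in stage $k$, then (9) gives $|y_{t,j}|/a_t>5/16$. So $w_{t,j}=1$ in a neighborhood of $\mathbf z$.
3. The last level of stage $k$ is closed, since otherwise item 2 would give $M_t\ge a_t^2=\theta$.

*Remaining links.* Links into stages before $k$ contain no variable moved by $\mathbf b$. It remains to treat $g_{t+1}$ when $t$ is open and $t+1$ lies in stage $k$.

If $t+1$ begins the stage, then $\tilde w_{t+1,j'}=1$ for all $j'$, and $\mathbf b$ does not move level $t$. Otherwise, item 2 gives $w_{t,j}=\tilde w_{t+1,j}=1$ near $\mathbf z$, and $\mathbf b$ does not move the marks with index $j'\ne j$. In both cases $M_t$ and all marks in $g_{t+1}$ are locally constant along $\mathbf b$.

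Each score $\lambda$ in $g_{t+1}$ that belongs to a level $u$ of stage $k$ therefore has the local form

$$\lambda=s_u+a_u^2\chi(y_{u,j}/a_u)+(\text{terms constant along }\mathbf b).$$

If $|\lambda|>3$, then $\Psi'(\pm\lambda)=\Phi'(\pm\lambda)=0$, so this score contributes nothing to the derivative. If $|\lambda|\le3$, then (4) and (9) give $|y_{u,j}|/a_u<4$. The first two terms then equal $s_u+a_uy_{u,j}$ near $\mathbf z$. The gradient of this expression is $\mathbf e_{s_u}+a_u\mathbf e_{y_{u,j}}$, which is orthogonal to every member of $\mathcal B_{k,j}$. Hence $\partial_{\mathbf b}g_{t+1}(\mathbf z)=0$. □

## E. Proof of Theorem 4.3

Fix a phase with starting point $\mathbf x$. We compare the workers with exact gradient descent, given by $\mathbf z^{(0)}=\mathbf x$ and $\mathbf z^{(t+1)}=\mathbf z^{(t)}-\frac1L\nabla F(\mathbf z^{(t)})$. Put

$$\mathcal G=\sum_{t<\tau}\|\nabla F(\mathbf z^{(t)})\|^2,\qquad e_t=\Big(\frac1p\sum_j\|\mathbf x_j^{(t)}-\mathbf z^{(t)}\|^2\Big)^{1/2}.$$

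Subtracting the two updates gives

$$\begin{aligned}\mathbf x_j^{(t+1)}-\mathbf z^{(t+1)}={}&\mathbf x_j^{(t)}-\mathbf z^{(t)}-\tfrac1L\big[\nabla F_j(\mathbf x_j^{(t)})-\nabla F_j(\mathbf z^{(t)})\big]\\&-\tfrac1L\big[\nabla(F_j-F)(\mathbf z^{(t)})-\nabla(F_j-F)(\mathbf x)\big].\end{aligned}$$

Hence

$$e_{t+1}\overset{①}{\le}2e_t+\frac\delta L\|\mathbf z^{(t)}-\mathbf x\|\overset{②}{\le}2e_t+\frac{\delta\sqrt{\tau\mathcal G}}{L^2},$$

where ① uses smoothness and Definition 2, which applies because $\mathbf z^{(t)}$ does not depend on $j$, and ② is the Cauchy–Schwarz inequality.

If $\tau=1$, then ① gives $e_0=e_1=0$. If $\tau\ge2$, then $2^\tau\sqrt\tau\le8^{\tau/2}\le L/(10\delta)$. In both cases

$$\|\bar{\mathbf x}^{(t)}-\mathbf z^{(t)}\|\le e_t\le2^{t-\tau}\frac{\sqrt{\mathcal G}}{10L},\qquad0\le t\le\tau. \tag{10}$$

Gradient descent satisfies $F(\mathbf z^{(\tau)})\le F(\mathbf x)-\mathcal G/(2L)$ and $\|\nabla F(\mathbf z^{(\tau)})\|\le2\|\nabla F(\mathbf z^{(\tau-1)})\|\le2\sqrt{\mathcal G}$. By smoothness and (10),

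$$F(\bar{\mathbf x}^{(\tau)})\le F(\mathbf x)-\frac{\mathcal G}{2L}+\frac{\mathcal G}{5L}+\frac{\mathcal G}{200L}\le F(\mathbf x)-\frac{\mathcal G}{4L},$$

$$\sum_{t<\tau}\|\nabla F(\bar{\mathbf x}^{(t)})\|^2\le2\mathcal G+2L^2\sum_{t<\tau}e_t^2\le3\mathcal G .$$

**Final step.** The first inequality shows that the values of $\mathcal G$ over all phases sum to at most $4L\Delta$. By the second, after $B$ phases some averaged iterate has squared gradient norm at most $12L\Delta/(B\tau)$. Take $B=\lceil12L\Delta/(\tau\varepsilon^2)\rceil$, which uses $2B+1$ rounds. ∎

## F. Proof of Theorem 4.4

Fix a phase and put $e_t=\|\mathbf v^{(t)}-\nabla G(\mathbf x^{(t)})\|$. We use two lemmas.

**Lemma F.1.** *If $\|\nabla F(\mathbf x^{(t+1)})\|>\varepsilon$, then $F(\mathbf x^{(t+1)})-F(\mathbf x^{(t)})\le r(3e_t-3\varepsilon/8)$.*

**Lemma F.2.** *Conditionally on earlier phases, $\sum_{t<\tau}e_t\le\tau\varepsilon/12$ with probability at least $1/2$.*

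**Final step.** Call a phase *good* if the event of Lemma F.2 occurs. By Lemma F.1, a good phase either finds a point with $\|\nabla F\|\le\varepsilon$ or lowers $F$ by at least

$$\frac{r\tau\varepsilon}8=\frac{\tau\varepsilon^2}{192\alpha L}.$$

No phase raises $F(\mathbf x)$. Therefore $X=1+\lfloor192\alpha L\Delta/(\tau\varepsilon^2)\rfloor$ good phases suffice. The expected number of phases needed to collect them is at most $2X$. By Markov's inequality, $4X$ phases, or $12X$ rounds, suffice with probability at least $1/2$. ∎

## G. Proof of Lemmas

### G.1. Proof of Lemma F.1

Let $\eta$ be the change in $h+\langle\mathbf v^{(t)},\cdot\rangle$ during the call to Step. Each inner step has length $r/J\le\varepsilon/(8L)$ and starts at a gradient of norm above $\varepsilon/2$. It therefore lowers this function by at least $(r/J)(7\varepsilon/16)$.

Since $\|\mathbf x^{(t+1)}-\mathbf x^{(t)}\|\le r$, $G$ is $\ell$-smooth, and $\ell r=\varepsilon/8$,

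$$F(\mathbf x^{(t+1)})-F(\mathbf x^{(t)})\le\eta+r(e_t+\varepsilon/16).$$

If all $J$ steps are taken, then $\eta\le-7r\varepsilon/16$ and the claim follows.

If Step stops early, then $\eta\le0$ and $\varepsilon<\|\nabla F(\mathbf x^{(t+1)})\|\le\varepsilon/2+e_t+\varepsilon/8$. Thus $e_t>3\varepsilon/8$, which gives $e_t+\varepsilon/16\le3e_t-3\varepsilon/8$. □

### G.2. Proof of Lemma F.2

Given the starting point, the phase is a deterministic function of its sequence of seeds. We first analyze this function for *ideal* seeds, which are independent and uniform on all of $\mathbb F_2^{m+1}$.

With ideal seeds, the points $\omega(c)$ used at time $t$ are uniform, pairwise independent, and independent of the past. Conditionally on the past, the increment in (3) has mean $\nabla G(\mathbf x^{(t)})-\nabla G(\mathbf x^{(t')})$ and variance at most

$$2^{-k}\ell^2\|\mathbf x^{(t)}-\mathbf x^{(t')}\|^2\le2^{-3s-7}\,4^s\ell^2r^2=2^{-s-13}\varepsilon^2 .$$

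Hence $\mathbb Ee_t^2\le\mathbb Ee_{t'}^2+2^{-s-13}\varepsilon^2$. Passing from $t$ to $t'$ deletes the lowest nonzero binary digit, so each value of $s$ occurs at most once as the recursion is unrolled. Since $e_0=0$, we get $\mathbb Ee_t^2\le2^{-12}\varepsilon^2$ and $\mathbb Ee_t\le\varepsilon/64$. By Markov's inequality, the event in the lemma fails with probability at most $12/64<1/4$.

We now compare the actual seeds with ideal ones. The values of $s$ for $1\le t<\tau$ sum to at most $\tau-1$. The number of seeds is therefore

$$\nu=\sum_{t=1}^{\tau-1}(3s+8)\le11(\tau-1)\le m-1 .$$

The actual seeds are $(u_l,A(u_l))$, where $u_1,\dots,u_\nu$ are independent, uniform in $\mathbb F_2^m$, and independent of $A$. The $u_l$ are affinely dependent with probability at most $\sum_{l=1}^{\nu-1}2^{l-1-m}\le1/4$. When they are affinely independent, the values of the uniform affine map $A$ on them are independent fair bits.

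The actual and ideal seed sequences are thus within total variation distance $1/4$. The total failure probability is at most $1/2$. □

## H. Proof of Theorem 4.1

*Lower bound.* Start with the sets $S_1,\dots,S_p$ of any placement with budget $\gamma$. While two sets both have size at most $n/4$, replace them by their union.

At the end, every set has size at most $\max\{\gamma,1/2\}\,n$. All but at most one have size above $n/4$, and the total size is at most $qn$. We obtain an $(N,\alpha)$-cover with $N\le4q+1$ and $\alpha=(1-\gamma)/2$. Theorem 4.2 gives

$$1+R^*(q)=\Omega\Big(\frac{1-\gamma}{\log(2q)}\cdot\frac{L\Delta}{\varepsilon^2}\Big),$$

and trivially $1+R^*(q)\ge1$.

*Upper bound.* If $\gamma<3/4$, use the expander placement. By (2), Theorem 4.3 applies with $\tau=\Theta(\log(2q))$, and $1-\gamma>1/4$.

If $\gamma\ge3/4$, then $p\ge4$ and $(1-\gamma)n\ge n/p\ge p$. Theorem 4.4 applies with $\tau=\Theta(\log p)=\Theta(\log(2q))$. ∎

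## I. Proof of Theorem 4.5

The upper bound is Theorem 4.3.

For the lower bound, take $n=p$ and let worker $i$ hold only $f_i$. Put $N=\max\{4,\lceil L^2/(4\delta^2)\rceil\}\le p$, and partition $[p]$ into nonempty sets $E_1,\dots,E_N$ of size at most $2p/N$. This is an $(N,1/2)$-cover, and $\log(2N)=\Theta(\log(2L/\delta))$. By Theorem 4.2, it remains to check that the instance (8) is $\delta$-similar on average.

The coefficients in (5) satisfy

$$\frac1p\sum_i(c_{ij}-1)^2=\frac{|E_j|}{p-|E_j|}\le\frac4N .$$

We have $\bar f_i-\bar F=\kappa\sum_j(c_{ij}-1)P_j$. The $P_j$ are $1$-smooth, involve disjoint variables, and have partial derivatives bounded by one. Therefore

$$\frac1p\sum_i\|\nabla(\bar f_i-\bar F)(\mathbf z)-\nabla(\bar f_i-\bar F)(\mathbf z')\|^2\le\frac{4\kappa^2}N\|\mathbf z-\mathbf z'\|^2,\qquad\frac1p\sum_i\|\nabla(\bar f_i-\bar F)(\mathbf z)\|^2\le\frac{4\kappa^2D}N .$$

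By the chain rule and Minkowski's inequality, the $\hat f_i$ are similar on average with constant

$$\frac{2\kappa}{\sqrt N}+\frac{C_2}\rho\cdot\frac{2\kappa\sqrt D}{\sqrt N}\le\frac{L_0}{\sqrt N}.$$

The rescaling (8) multiplies this constant by $\alpha L/L_0$, which gives at most $L/(2\sqrt N)\le\delta$. ∎
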